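# Sharp Wasserstein Bounds for Heat Smoothing on Data Manifolds with Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Luo showed that on a closed $m$-dimensional manifold, heat smoothing at a small bandwidth $\sigma$ changes the squared geodesic Wasserstein error of any $n$-point sample by at most $-cn^{-1/m}\sigma+C\sigma^2$. We determine what remains of this bound for the Neumann heat flow on a compact connected smooth manifold with boundary, with $m\ge2$ and in the worst case over samples. For a fixed target density bounded above and below, the best error reduction at small bandwidths has order $n^{-2/m}$ if the boundary is convex, and order $n^{-3/m}$ if it is not. If the density is only bounded above, a reduction of order $n^{-3}$ is always available. In every dimension we construct a flat domain on which small bandwidths can achieve no more, and on a planar annulus the same holds for all bandwidths. The inequality of Lee and Luo, with constants depending only on the manifold and an upper density bound, holds exactly when the boundary is convex. We also show that on every non-convex manifold, the largest possible short-time growth of the squared Wasserstein distance from the heat flow to equilibrium has order $t^{3/4}$.

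## 1. Introduction

Data manifolds often have a boundary. A pose parameter may have a limited range, or an obstacle may exclude part of a configuration space. Let $M\subset\mathbb R^D$ be a compact $m$-dimensional manifold, $\mu=\rho\,\mathrm{vol}$ a target distribution, and $\hat\mu_n=\frac1n\sum_i\delta_{x_i}$ a sample. Let $\mu_\sigma$ be the result of running the heat flow from $\hat\mu_n$ for time $\sigma^2$. We study the error
$$F(\sigma):=W_{2,M}^2(\mu_\sigma,\mu),$$
where the transport cost is the squared geodesic distance.

When $M$ has no boundary and $\rho$ is smooth and positive, Lee and Luo (2026, Theorem 1) prove that for every sample and all sufficiently small $\sigma$,
$$F(\sigma)\le F(0)-C_{\rm int}\,n^{-1/m}\sigma+B_{\rm int}\,\sigma^2. \tag{1}$$
The constants depend only on $M$ and on an upper bound for $\rho$. The right side suggests a bandwidth of order $n^{-1/m}$ and a gain of order $n^{-2/m}$. Their ambient and latent bandwidth rules are derived from (1), and they leave the extension to manifolds with boundary open.

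We show that one concave direction at one boundary point changes these exponents. There are two reasons.

First, suppose that the shortest path from a boundary point to its destination begins by following a concave wall. Lifting the point to height $h$ above the wall lengthens the path by order $h^{3/2}$. Smoothing then costs $\sigma^{3/2}$ instead of $\sigma^2$.

Second, the linear gain in (1) comes from the spread of the initial velocities with which a sample point sends out its mass. Shortest paths can branch along a wall, so many destinations can share one initial direction. After $m-1$ successive branchings an open set of destinations can do so.

The table summarizes the outcome at small bandwidths. The last column is sharp up to constants in each row.

| Boundary | Target density | Bound on $F(\sigma)-F(0)$ | Bandwidth | Worst-case gain |
|---|---|---|---|---|
| convex | bounded above and below | $-cn^{-1/m}\sigma+C\sigma^2$ | $n^{-1/m}$ | $n^{-2/m}$ |
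| every non-convex | bounded above and below | $-cn^{-1/m}\sigma+C\sigma^{3/2}$ | $n^{-2/m}$ | $n^{-3/m}$ |
| worst non-convex | bounded above | $-cn^{-1}\sigma+C\sigma^{3/2}$ | $n^{-2}$ | $n^{-3}$ |

Like (1), these statements concern arbitrary samples and the geodesic cost. Our extremal samples stay a fixed distance from the target, so they are not typical independent draws from it. We make no claim about the Euclidean cost.

### 1.1 Summary of Contributions

- We prove a replacement for (1) on every compact connected smooth manifold with boundary, valid at all bandwidths (Theorem 1).
- We prove a matching lower bound on every non-convex manifold, for every target density bounded above and below (Theorem 2).
- Without a lower density bound, we show that the slope $n^{-1/m}$ fails on every non-convex manifold, and that it can fall to $n^{-1}$ in any dimension (Theorem 3).
- We deduce that (1) characterizes convexity, and obtain the sharp rate $t^{3/4}$ for the Neumann heat flow (Corollary 1).

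### 1.2 Related Work

**Heat flow and intrinsic smoothing.** Inequality (1) comes from the evolution variational inequality (EVI) of Erbar, Kuwada and Sturm (2015). The curvature-dimension condition behind it holds for a compact manifold with boundary exactly when the boundary is convex (Han, 2020). The first row of the table is therefore a direct adaptation of Lee and Luo's argument. The other two rows are new.

**Neumann heat flow on non-convex domains.** Lierl and Sturm (2018) identify this flow as the gradient flow of the entropy. Building on F.-Y. Wang (2014), Sturm (2025) proves that the Wasserstein distance between two heat flows grows by a factor at most $e^{C\sqrt t}$, and that the order $\sqrt t$ is sharp. For the uniform target this allows an increase of order $\sigma$, which would overwhelm the gain in (1). We show that when one measure is held fixed the sharp order is $t^{3/4}$.

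**Distance functions near obstacles.** The regularity and branching of shortest paths are studied by Alexander, Berg and Bishop (1987), and transport with branching costs by Cavalletti (2012). Albano, Basco and Cannarsa (2022) prove that the distance outside an obstacle is semiconcave with fractional exponent $1/2$, and that this is optimal. That phenomenon is the source of our exponent $3/2$. Lemmas 1(a) and 4 are uniform versions of it, which we prove in the form needed.

### 1.3 Organization of the Paper

Section 2 collects notation and standard facts. The results are stated in Section 3 and proved in Section 4. Two technical lemmas are proved in the appendix.

## 2. Problem Setup and Boundary Geometry

**The manifold.** Throughout, $M\subset\mathbb R^D$ is a compact connected smooth submanifold of dimension $m\ge2$ with nonempty smooth boundary. Its length metric is $d$ and its diameter is $R$. Positive constants $c,C$ depend only on $M$ unless stated otherwise.

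Fix a smooth function $h$ that equals $d(\cdot,\partial M)$ near $\partial M$ and is positive in the interior. Then $N=\nabla h$ is the inward unit normal on $\partial M$. The boundary is *convex* if $\nabla^2h(v,v)\le0$ for all $v$ tangent to $\partial M$.

For $z$ near $\partial M$, let $\bar z$ be the nearest boundary point. *Fermi coordinates* consist of local coordinates of $\bar z$ together with $h(z)$. A *Fermi box* is the product of an open cube and an interval $[0,\varepsilon)$ in these coordinates.

**Shortest paths.** All shortest paths $\gamma$ have unit speed. As curves in $\mathbb R^D$ they are $C^1$ with $C$-Lipschitz velocity. Their covariant acceleration vanishes in the interior and is normal to $\partial M$ at almost every contact time (Alexander, Berg and Bishop, 1987; Lytchak, 2004).

In particular, $H=h\circ\gamma$ has a $C$-Lipschitz derivative, and $H''=\nabla^2h(\dot\gamma,\dot\gamma)$ while $\gamma$ is in the interior. Coordinate segments in interior or Fermi charts stay in $M$ and have bounded curvature, so
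$$|x-z|\le d(x,z)\le|x-z|+C|x-z|^3 . \tag{2}$$

**Noise model.** Let $k^M_\sigma$ be the Neumann heat kernel of $\frac12\Delta$ at time $\sigma^2$, and let $\mu_\sigma=k_\sigma^M*\hat\mu_n$. Write $X^x$ for a point with law $k_\sigma^M(x,\cdot)$. For $\sigma\le1$ we use the Gaussian bound (J. Wang, 1997)
$$k_\sigma^M(x,z)\le C\sigma^{-m}e^{-|x-z|^2/(C\sigma^2)}. \tag{3}$$
For smooth $f$, Green's formula reads
$$\mathbb Ef(X^x)-f(x)=\int_0^\sigma s\Big[\int_Mk_s^M(x,\cdot)\,\Delta f+\int_{\partial M}k_s^M(x,\cdot)\,\partial_Nf\Big]ds . \tag{4}$$
By (3), if $\partial_Nf(w)\le|w-x|^\beta$ on $\partial M$, the boundary term contributes at most $C\sigma^{1+\beta}$.

Let $e\in T_xM$ be a unit vector and $q\in\mathbb R$. For small $\sigma$, uniformly in $x,e,q$,
$$\mathbb P\Big(|X^x-x|\le C\sigma,\quad h(X^x)\ge c\sigma,\quad|\langle e,X^x-x\rangle-q|\ge c\sigma\Big)\ge\tfrac12 . \tag{5}$$
To see this, use (3) to choose $C$ so that the first condition has probability at least $3/4$. Within that ball the other two conditions fail on a set of volume $O(c\sigma^m)$, which has probability at most $1/4$ when $c$ is small.

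**Duality.** Put $\phi^c(z)=\min_y[d^2(z,y)-\phi(y)]$. Then $W_{2,M}^2(\nu,\mu)$ is the maximum of $\int\phi^c\,d\nu+\int\phi\,d\mu$ over $2R$-Lipschitz functions $\phi$ (Santambrogio, 2015, Chapter 1). We call a maximizer a *potential* for $\nu$. If $\phi$ is a potential for $\hat\mu_n$, then
$$F(\sigma)-F(0)\ge\frac1n\sum_{i=1}^n\mathbb E\big[\phi^c(X^{x_i})-\phi^c(x_i)\big]. \tag{6}$$

## 3. Main Upper and Lower Bounds

Write $W_0=W_{2,M}(\hat\mu_n,\mu)$.

**Theorem 1 (Smoothing bound with boundary).** *Suppose that $0\le\rho_{\min}\le\rho\le\rho_{\max}<\infty$, and put*
$$\alpha_n=\frac1{n\rho_{\max}}+\rho_{\min}\,n^{-1/m}.$$
*For every sample and every $\sigma>0$,*
$$F(\sigma)\le F(0)-c\,\alpha_n\sigma+C\big(W_0\,\sigma^{3/2}+\sigma^2\big). \tag{7}$$

Taking $\sigma$ to be a small multiple of $\alpha_n^2$ always gains at least $c\alpha_n^3$. If the sample is already accurate, in the sense that $W_0^2\le\alpha_n$, a small multiple of $\alpha_n$ gains $c\alpha_n^2$, as in the closed case.

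The next two theorems show that the cube cannot be avoided in general. Define the worst-case gain by
$$G_n(\mu,\sigma_0)=\inf_{x_1,\dots,x_n\in M}\ \max_{0\le\sigma\le\sigma_0}\big[F(0)-F(\sigma)\big].$$
The cutoff $\sigma_0$ does not depend on $n$. Some cutoff is needed, because $F(\sigma)\to0$ as $\sigma\to\infty$ when the target is uniform.

**Theorem 2 (Convexity dichotomy).** *Fix $\mu$ with $0<\rho_{\min}\le\rho\le\rho_{\max}<\infty$. There is $\sigma_0>0$ such that, as $n\to\infty$,*
$$G_n(\mu,\sigma_0)\asymp\begin{cases}n^{-2/m}&\text{if }\partial M\text{ is convex},\\ n^{-3/m}&\text{otherwise.}\end{cases}$$
*In the non-convex case there is, for every large $n$, a sample with*
$$F(\sigma)\ge F(0)-Cn^{-1/m}\sigma+c\,\sigma^{3/2}\qquad(0\le\sigma\le\sigma_0). \tag{8}$$
*Here $\sigma_0$ and all constants may depend on $M$ and $\mu$.*

For these samples, (7) and (8) force every minimizer of $F$ on $[0,\sigma_0]$ to have order $n^{-2/m}$. A bandwidth of order $n^{-1/m}$, as suggested by (1), *increases* the error by order $n^{-3/(2m)}$.

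**Theorem 3 (Loss of the slope).** *In each case below there are $\sigma_0,c,C>0$ and, for every large $n$, a sample and a smooth density $0<\rho_n\le C$ such that*
$$F(\sigma)\ge F(0)-Cn^{-1/k}\sigma+c\,\sigma^{3/2}\qquad(0\le\sigma\le\sigma_0). \tag{9}$$

*(a) $M$ is any manifold with non-convex boundary, and $k=m-1$.*

*(b) $m\ge2$ is arbitrary, $M$ is a suitable smooth compact domain in $\mathbb R^m$, and $k=1$.*

*(c) $M$ is the planar annulus $\{1\le|x|\le3\}$ and $k=1$. In this case also $F(\sigma)>F(0)$ for all $\sigma\ge\sigma_0$.*

In cases (b) and (c), inequality (9) matches (7). The best bandwidth in $[0,\sigma_0]$ has order $n^{-2}$ and the gain has order $n^{-3}$, whatever the dimension.

**Corollary 1.** *(i) Inequality (1) holds for all smooth positive densities and all samples, with constants depending only on $M$ and $\rho_{\max}$, if and only if $\partial M$ is convex. This is so even when the range of $\sigma$ may depend on the sample and the target.*

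*(ii) Write $P_t\nu=k^M_{\sqrt t}*\nu$. For all probability measures $\nu,\mu$ on $M$ and all $t\le1$,*
$$W_{2,M}^2(P_t\nu,\mu)-W_{2,M}^2(\nu,\mu)\le Ct^{3/4}.$$
*If $\partial M$ is not convex and $\mu$ is as in Theorem 2, for instance uniform, there are $\nu$ and $c>0$ for which the left side is at least $ct^{3/4}$ for all small $t$.*

## 4. Proofs of the Main Theorems

### 4.1 Distance estimates

Let $\gamma$ be a shortest path from $x$ to $y$, of length $\ell$. We call $p=-2\ell\dot\gamma(0)\in T_xM$ its *gradient vector*, with $p=0$ if $x=y$.

**Lemma 1 (Upper expansion of the cost).** *For all $z\in M$ and $w\in\partial M$:*

*(a) $d^2(z,y)\le\ell^2+\langle p,z-x\rangle+C\ell|z-x|^{3/2}+C|z-x|^2$.*

*(b) $\langle p,N(w)\rangle\le C\ell|w-x|^{1/2}+C|w-x|$.*

*(c) The term of order $3/2$ in (a) can be omitted if $x,z\in\partial M$. It can also be omitted if $x$ lies in a fixed compact subset of the interior, with $C$ depending on that subset.*

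*Proof.* Put $\delta=|z-x|$. Since $|d(z,y)-\ell|\le C\delta$,
$$d^2(z,y)\le\ell^2+2\ell\big(d(z,y)-\ell\big)+C\delta^2. \tag{10}$$
This proves (a) and (c) if $\delta\ge\ell$ or if $\delta$ exceeds a small fixed constant. Assume that neither holds.

(a) Let $a=\min(\ell,\sqrt\delta)\ge\delta$, and let $b=\gamma(a)-x=a\dot\gamma(0)+O(a^2)$. Then $a/2\le|b|\le a$, and
$$|z-\gamma(a)|\le|b|-\langle b/|b|,z-x\rangle+\delta^2/(2|b|).$$
Travel from $z$ to $\gamma(a)$ and then follow $\gamma$. By (2),
$$d(z,y)\le\ell-\langle\dot\gamma(0),z-x\rangle+C(a\delta+\delta^2/a+a^3).$$
The error is at most $C(\delta^{3/2}+\delta^2/\ell)$. Now apply (10).

(c) Work in an interior or Fermi chart. Let $v$ be the coordinate difference between $z$ and $x$, and let $a=\min(\ell,a_0)$ with $a_0$ small and fixed. On $[0,a]$ replace $\gamma$ by the coordinate curve $\gamma(s)+(1-s/a)v$. Suppose that this curve stays in $M$, and that the acceleration of $\gamma$ is almost everywhere orthogonal to the coordinate field $v$. The variation field has derivative $O(\delta/a)$, so the first variation formula gives
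$$d(z,y)\le\ell-\langle\dot\gamma(0),z-x\rangle+C\delta^2/a . \tag{11}$$
Both conditions hold in an interior chart. They also hold if $x,z\in\partial M$, because $v$ then has no $h$-component. Apply (10) again.

(b) Now put $\delta=|w-x|$ and $H=h\circ\gamma$, so that $H(0)\le C\delta$. We may assume $\ell>0$. If $\delta=0$, then $H'(0)\ge0$. Otherwise take $a=\min(\ell,\sqrt\delta)$ in
$$0\le H(a)\le H(0)+aH'(0)+Ca^2 .$$
In both cases $-H'(0)\le C(\sqrt\delta+\delta/\ell)$. Finally, $\langle p,\nabla h(x)\rangle=-2\ell H'(0)$ and $|\nabla h(x)-N(w)|\le C\delta$. ∎

### 4.2 Proof of the smoothing bound

The EVI is not available, so we correlate the noise with the destination directly. The coupling has the classical Farlie–Gumbel–Morgenstern form.

**Lemma 2 (Gain from one sample point).** *Let $x\in M$ and let $\lambda$ be a probability measure on $M$. Let $p(y)$ be a Borel choice of gradient vectors of shortest paths from $x$ to $y$, and put $S=\inf_{q\in T_xM}\int|p-q|\,d\lambda$. For $\sigma$ below a constant depending only on $M$,*
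$$W_{2,M}^2\big(k^M_\sigma(x,\cdot),\lambda\big)\le\int d^2(x,\cdot)\,d\lambda-cS\sigma+C\sigma^{3/2}\int d(x,\cdot)\,d\lambda+C\sigma^2 .$$

*Proof.* For a bounded real random variable $Z$, let
$$\chi_Z=\tfrac12\big(\operatorname{sgn}(Z-\mathbb EZ)-\mathbb E\operatorname{sgn}(Z-\mathbb EZ)\big).$$
Then $|\chi_Z|\le1$, $\mathbb E\chi_Z=0$ and $\mathbb E[\chi_ZZ]=\frac12\mathbb E|Z-\mathbb EZ|$.

Some orthonormal coordinate of $p$ has mean absolute deviation at least $S/m$ under $\lambda$. Let $\chi_1(y)$ be the function associated with this coordinate. Then $v=\int\chi_1p\,d\lambda\in T_xM$ satisfies $|v|\ge S/(2m)$. Let $\chi_2(z)$ be the function associated with $\langle v,X^x-x\rangle$. By (5),
$$\mathbb E\big[\chi_2(X^x)\langle v,X^x-x\rangle\big]\ge cS\sigma .$$

The measure $\pi(dz,dy)=(1-\chi_2(z)\chi_1(y))\,k^M_\sigma(x,dz)\lambda(dy)$ is a coupling, and
$$\int\langle p(y),z-x\rangle\,d\pi\le\int\mathbb E\langle p(y),X^x-x\rangle\,\lambda(dy)-cS\sigma .$$
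Apply (4) to $f(z)=\langle p(y),z\rangle$ and use Lemma 1(b). This gives
$$\mathbb E\langle p(y),X^x-x\rangle\le C\big(d(x,y)\sigma^{3/2}+\sigma^2\big).$$
It remains to integrate Lemma 1(a) against $\pi$. Its two remainder terms are controlled by (3), because $\pi$ is at most twice the product measure. ∎

We also need a volume bound, which is proved in Appendix A.1.

**Lemma 3 (Thin shells).** *For all $x\in M$ and $r,\varepsilon\ge0$, $\ \mathrm{vol}\{y:|d(x,y)-r|\le\varepsilon\}\le C\varepsilon$.*

*Proof of Theorem 1.* Since $\alpha_n\le C$ and $F\le R^2$, we may assume that $\sigma$ is small. Write an optimal plan as $\frac1n\sum_i\delta_{x_i}\otimes\lambda_i$, where $\frac1n\sum_i\lambda_i=\mu$. Let $p_i$ and $S_i$ be as in Lemma 2. Mixing the couplings of that lemma gives
$$F(\sigma)\le F(0)-\frac{c\sigma}n\sum_iS_i+C(W_0\sigma^{3/2}+\sigma^2). \tag{12}$$
We bound the average of the $S_i$ from below in two ways.

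*Spread of lengths.* We have $|p_i(y)|=2d(x_i,y)$ and $\lambda_i\le n\rho_{\max}\mathrm{vol}$. Lemma 3 therefore gives $\lambda_i(|p_i-q|\le\varepsilon)\le Cn\rho_{\max}\varepsilon$ for every $q$. Hence $S_i\ge c/(n\rho_{\max})$.

*Spread of directions.* By duality there are numbers $\psi_i$ such that, for $\lambda_i$-almost every $y$ and every $j$,
$$d^2(x_i,y)-\psi_i\le d^2(x_j,y)-\psi_j .$$
Choose $j$ with $\psi_j$ maximal. Then $d(x_i,y)\le d(x_j,y)$ for $\lambda_i$-almost every $y$, for every $i$.

If a shortest path of length at most $r_0$ touches $\partial M$ at an interior time, then $H=H'=0$ at that time, and so $H\le C_0r_0^2$ along the whole path. Fix $r_0$ small, depending only on $M$, and put
$$B=\{y:\ d(x_j,y)\le r_0,\ h(y)>C_0r_0^2\}.$$
Then $\mathrm{vol}(B)\ge cr_0^m-Cr_0^{m+1}\ge c$. For $\lambda_i$-almost every $y\in B$, the path from $x_i$ to $y$ avoids $\partial M$ after time zero. Thus $y=\exp_{x_i}(-p_i(y)/2)$, where the exponential map is taken in a fixed closed Riemannian manifold containing $M$. This map is uniformly Lipschitz on vectors of length at most $r_0$.

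Write $\lambda_i=n\theta_i\mu$, so that $\theta_i\ge0$ and $\sum_i\theta_i=1$. We may assume $\rho_{\min}>0$. Put $v_i=\int_B\theta_i\,d\mathrm{vol}$. For every $q$, the set $\{|p_i-q|\le\varepsilon\}$ contributes at most $C\varepsilon^m$ to this integral. Choosing $C\varepsilon^m=v_i/2$ gives $S_i\ge cn\rho_{\min}v_i^{1+1/m}$. Since $\sum_iv_i=\mathrm{vol}(B)$, Jensen's inequality yields
$$\frac1n\sum_iS_i\ge c\rho_{\min}n^{-1/m}.$$
Inserting the two bounds in (12) proves (7). ∎

### 4.3 The cost of leaving a concave boundary

Suppose that $\partial M$ is not convex. Fix $x_0\in\partial M$ and a unit vector $v_0\in T_{x_0}\partial M$ with $\nabla^2h(v_0,v_0)=2\omega>0$. From now on, constants may depend on the fixed data of each construction, but never on $n$ or $\sigma$.

Choose $a_1>0$ so small that every shortest path with
$$|\gamma(0)-x_0|+|\dot\gamma(0)-v_0|\le a_1$$
satisfies $H''(s)\ge\omega$ whenever $s\le a_1$ and $\gamma(s)\notin\partial M$. We call such paths *admissible*. If an admissible path lies on $\partial M$ at two times in $[0,a_1]$, it lies on $\partial M$ between them. Otherwise $H$ would be positive and convex on an interval and zero at its ends.

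We call $y\ne x_0$ *hidden* if every shortest path from $x_0$ to $y$ has initial velocity $v_0$ and begins with a nontrivial arc in $\partial M$.

Hidden points exist. Let $\Gamma$ be the geodesic of $\partial M$ with initial data $(x_0,v_0)$, and put
$$y_0=\Gamma(L)$$
for a small $L\in(0,a_1]$. Comparison with the chord shows that any shortest path from $x_0$ to $y_0$ has initial velocity $v_0+O(L)$. It is therefore admissible, so it lies in $\partial M$, and so it equals $\Gamma|_{[0,L]}$. Thus $y_0$ is hidden and its shortest path is unique.

**Lemma 4 (Lifting penalty).** *Let $K$ be a compact set of hidden points. There are a Fermi box $U\ni x_0$ and a compact neighborhood $V$ of $K$ in $M$ such that*
$$d^2(z,y)\ge d^2(\bar z,y)+c\,h(z)^{3/2}\qquad(z\in U,\ y\in V). \tag{13}$$

*Proof.* Put $a=\min(a_1,\frac12d(x_0,K))$. If $U$ and $V$ are small enough, every shortest path from $U$ to $V$ is longer than $a$, is admissible, and meets $\partial M$ at a time in $(0,a)$.

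Indeed, a sequence of counterexamples would have a subsequence converging in $C^1$ to a shortest path from $x_0$ to $K$. The limit has initial velocity $v_0$, so the counterexamples are eventually admissible. They then satisfy $H''\ge\omega$ on $(0,a)$. The limit satisfies $H(s)\ge\omega s^2/2$ on $[0,a]$, which is impossible for a hidden endpoint.

Consider such a path starting in the interior, and let $\tau$ be its first contact time. Then $H(\tau)=H'(\tau)=0$ and $H''\ge\omega$ on $(0,\tau)$. Hence $H'\le0$ on this interval, and
$$H'(0)^2=\int_0^\tau2H''\,(-H')\,ds\ge2\omega H(0).$$

Let $z_s$ be the point at height $s$ above $\bar z$. The function $s\mapsto d^2(z_s,y)$ is Lipschitz. Wherever it is differentiable, Lemma 1(a) shows that its derivative is $\langle p,\nabla h\rangle$, computed for any shortest path from $z_s$ to $y$. This equals $-2\ell H'(0)\ge c\sqrt s$. Integration gives (13). ∎

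A Kantorovich potential can have kinks at the sample points, and smoothing gains from these kinks. The next lemma says that on a lattice of spacing $r$ they are worth only $r\sigma+\sigma^2$ on average. It is proved in Appendix A.2.

**Lemma 5 (Lattice averages).** *Let $U\subset M$ be relatively open, let $U'\subset U$ be compact, and let $\xi:M\to\mathbb R^k$ be smooth with $\partial_N\xi=0$ on $U\cap\partial M$. Let $x_1,\dots,x_J\in U'$ be points whose images under $\xi$ are distinct points of $r\mathbb Z^k$, where $r\le1$.*

*Suppose that on the convex hull of $\xi(U)$, the function $g$ is $A$-Lipschitz and $g-A|\cdot|^2$ is concave. Let $\psi\in C(M)$ have oscillation at most $A$ and satisfy, for some $b\ge0$,*
$$\psi\ge g\circ\xi+b\,h^{3/2}\ \text{ on }U,\qquad\psi(x_i)=g(\xi(x_i))\ \text{ for all }i .$$
*Then for small $\sigma$,*
$$\sum_{i=1}^J\mathbb E\big[\psi(X^{x_i})-\psi(x_i)\big]\ge c\,bJ\sigma^{3/2}-Cr^{-k}(r\sigma+\sigma^2).$$
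*The constants and the range of $\sigma$ depend only on $M,U,U',\xi$ and $A$.*

### 4.4 Proof of the convexity dichotomy

The target in Theorem 2 is prescribed. We must therefore arrange the sample so that the optimal plan sends some boundary points only to destinations for which (13) holds.

*Proof of (8).* **Step 1: a limiting transport problem.** Define
$$\phi_*(y)=\min_{z\in M}\big[d^2(z,y)-d^2(z,y_0)\big].$$
Let $T(y)$ be a Borel choice of minimizer, and put $\nu_*=T_\#\mu$. The pair $(d^2(\cdot,y_0),\phi_*)$ satisfies the dual constraint, with equality at each $(T(y),y)$. So the plan induced by $T$ is optimal, and $\phi_*$ is a potential for $\nu_*$. Note that $\phi_*(y_0)=0$.

Let $K$ be the compact set of minimizers of $d^2(x_0,\cdot)-\phi_*$. The minimum is $L^2$ and is attained at $y_0$. Thus every $y\in K$ satisfies
$$d^2(z,y)-d^2(x_0,y)\ge d^2(z,y_0)-L^2\qquad\text{for all }z\in M. \tag{14}$$

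We claim that every $y\in K$ is hidden. Let $\gamma$ be a shortest path from $x_0$ to $y$ with gradient vector $p$, and put $p_0=-2Lv_0$. The shortest path from $x_0$ to $y_0$ is unique, so gradient vectors of paths from $z$ to $y_0$ tend to $p_0$ as $z\to x_0$. Lemma 1(a), based at $z$, then gives
$$d^2(z,y_0)-L^2\ge\langle p_0,z-x_0\rangle-o(|z-x_0|).$$
Lemma 1(a), based at $x_0$, bounds the left side of (14) by $\langle p,z-x_0\rangle+o(|z-x_0|)$. Hence $\langle p-p_0,w\rangle\ge0$ for every $w\in T_{x_0}M$ with $\langle w,N\rangle\ge0$. This means that $p-p_0$ is a nonnegative multiple of $N$. But $\langle p,N\rangle\le0=\langle p_0,N\rangle$, so $p=p_0$.

Thus $\gamma$ has length $L$ and initial velocity $v_0$. If it meets $\partial M$ at a positive time, admissibility shows that it begins with a boundary arc. Suppose that it does not. Then its covariant acceleration vanishes, and (11) applies to the point $z_\varepsilon$ at height $\varepsilon$ above $x_0$. Since $v_0\perp N$, we get $d^2(z_\varepsilon,y)\le L^2+O(\varepsilon^2)$. Lemma 4, applied to $\{y_0\}$, gives $d^2(z_\varepsilon,y_0)\ge L^2+c\varepsilon^{3/2}$. These two inequalities contradict (14), and the claim follows.

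**Step 2: stability.** Normalize potentials by $\phi(y_0)=0$. We recall the standard argument that $\phi_*$ is the only potential for $\nu_*$. If $\phi$ is another, then for $\mu$-almost every $y$, both $\phi-d^2(T(y),\cdot)$ and $\phi_*-d^2(T(y),\cdot)$ are maximal at $y$. By Lemma 1(a), $\nabla\phi(y)$ and $\nabla\phi_*(y)$ then equal the gradient vector of a shortest path from $y$ to $T(y)$, for almost every $y$. Since $\rho>0$ and $M$ is connected, $\phi=\phi_*$.

By the Arzelà–Ascoli theorem, potentials for $\nu$ therefore converge uniformly to $\phi_*$ as $\nu\to\nu_*$ weakly.

Take $U$ and $V$ from Lemma 4 for the set $K$. Outside $V$, the function $d^2(x_0,\cdot)-\phi_*$ exceeds its minimum by a fixed amount. After shrinking $U$, we find a weakly open set $\mathcal N\ni\nu_*$ with the following property. If $\phi$ is a potential for some $\nu\in\mathcal N$ and $z\in U$, the minimum defining $\phi^c(z)$ is attained in $V$. By (13),
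$$\phi^c(z)\ge\phi^c(\bar z)+c\,h(z)^{3/2}\qquad(z\in U). \tag{15}$$

**Step 3: the sample.** Finite mixtures of coordinate-uniform measures on small closed interior cubes are weakly dense. Hence $\mathcal N$ contains a measure $\nu=\sum_{l=0}^s\beta_l\nu_l$ with all $\beta_l>0$, where $\nu_1,\dots,\nu_s$ are of this type and $\nu_0$ is coordinate-uniform on a closed $(m-1)$-cube in $U\cap\partial M$.

Write $n=\sum_ln_l$ with $n_l=\beta_ln+O(1)$. In the $l$-th cube, of dimension $k_l$, choose a lattice $r_l\mathbb Z^{k_l}$ that has between $n_l$ and $(1+o(1))n_l$ points in the cube, and select $n_l$ of them. Then $r_l^{-k_l}\asymp n$, $r_l\le Cn^{-1/m}$, and $\hat\mu_n\to\nu$. In particular $\hat\mu_n\in\mathcal N$ for large $n$.

Let $\phi$ be a potential for $\hat\mu_n$, and apply Lemma 5 to $\psi=\phi^c$ on each cube.

- For an interior cube, let $\xi$ be the coordinate map on a slightly larger cube, extended smoothly. Let $g$ be $\psi$ in these coordinates, and take $b=0$.
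- For the boundary cube, let $\xi$ be the tangential Fermi coordinates on $U$, extended smoothly. Let $g$ be $\psi|_{\partial M}$ in these coordinates. By (15), we can take $b=c$.

In both cases Lemma 1(c) shows that $g$ is touched from above at every point by a paraboloid of fixed opening. So the hypotheses hold with $A$ independent of $n$. Summing over the cubes and using (6),
$$F(\sigma)-F(0)\ge c\beta_0\sigma^{3/2}-C(n^{-1/m}\sigma+\sigma^2).$$
For $\sigma$ below a constant $\sigma_0$, the last term is absorbed by the first. ∎

*Proof of Theorem 2.* In the non-convex case, (7) gives $G_n\ge cn^{-3/m}$ and (8) gives $G_n\le Cn^{-3/m}$.

Suppose that $\partial M$ is convex and $\mathrm{Ric}\ge-\kappa$. Then $M$ is an $\mathrm{RCD}^*(-\kappa,m)$ space (Han, 2020), so the EVI of Erbar, Kuwada and Sturm (2015) holds. As computed by Lee and Luo (2026, Section 4.1), it implies, for almost every $t$,
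$$\frac{d}{dt}F(\sqrt t)\le C-c\exp\Big(\frac{\operatorname{Ent}(\mu_{\sqrt t})-\operatorname{Ent}(\mu)}m\Big),$$
where $\operatorname{Ent}(f\,\mathrm{vol})=\int f\log f\,d\mathrm{vol}$.

We have $\operatorname{Ent}(\mu)\le\log\rho_{\max}$. With $Q(z)=\min_i|z-x_i|^2/t$, Jensen's inequality and (3) give, for $t\le1$,
$$\operatorname{Ent}(\mu_{\sqrt t})\ge-\int Q\,d\mu_{\sqrt t}-\log\int e^{-Q}d\mathrm{vol}\ge-\log(Cnt^{m/2}).$$
Integrating in $t$ proves (1) for all $\sigma\le1$. Hence $G_n\ge cn^{-2/m}$.

Conversely, $(M,d,\mu)$ is connected and Ahlfors $m$-regular. For large $n$ it can therefore be divided into $n$ sets of equal measure and diameter at most $Cn^{-1/m}$ (Gigante and Leopardi, 2017). Placing one point in each set gives $G_n\le F(0)\le Cn^{-2/m}$. ∎

### 4.5 Proof of the loss of slope

We first build a domain in which an open set of destinations shares one initial arc. Put $\Gamma(s)=(\cos s,\sin s,0,\dots,0)$ and $o=\Gamma(0)$. Let $Z\subset\mathbb R^m$ be the set where the first two coordinates have norm at least $1$.

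**Lemma 6 (Full branching).** *For every $m\ge2$ there is a compact connected smooth domain $M\subset\mathbb R^m$ that agrees with $Z$ near $\Gamma([0,\frac12])$ and contains a closed ball $K$ with the following property. Each $y\in K$ is joined to $o$ by a unique shortest path, and this path begins with $\Gamma|_{[0,1/2]}$.*

*Proof.* Identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}$. For $k=2,\dots,m$ we construct a domain $M_k\subset\mathbb R^m$ and an interior point $y_k\in\mathbb R^k$ such that:

1. Every $y\in\mathbb R^k$ near $y_k$ has a unique shortest path $\gamma_y$ from $o$ in $M_k$. This path lies in $\mathbb R^k$ and begins with $\Gamma|_{[0,1/2]}$, and its length is smooth in $y$.
2. Near the path $E_k=\gamma_{y_k}$, membership in $M_k$ depends only on the first $k$ coordinates.

For $M_2$ take a smooth compact connected subdomain of $Z$ containing $\{y\in\mathbb R^2:1\le|y|\le3\}\times[-1,1]^{m-2}$, and put $y_2=2\Gamma(2)$. The shortest path to $y_2$ follows the unit circle through the angle $2-\pi/3>\frac12$ and then leaves along a tangent. Nearby points of the plane are reached in the same way, so both properties hold.

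Given $M_k$ with $k<m$, write points as $(y,z,w)\in\mathbb R^k\times\mathbb R\times\mathbb R^{m-k-1}$. Let $u(y)$ be the distance in $M_k$ from $o$ to $(y,0,0)$. Choose a point $y_*=E_k(s_0)$ shortly before the end of $E_k$, and put
$$P=\{(s,z)\in\mathbb R^2:\ z\ge-(s-s_0)^2\}.$$
Near $y_*$, the set $\{(u(y),z)\notin P\}$ is one side of a smooth hypersurface. Choose a small open set $O$ that is contained in this set and agrees with it near $y_*$. We take $\overline O$ to be a smoothly embedded ball in the interior of $M_k$ that misses $y_k$. Put $M_{k+1}=M_k\setminus O$.

Since $O\subset\{z<0\}$, the path $E_k$ is still the unique shortest path to $y_k$. By compactness, shortest paths in $M_{k+1}$ to points near $y_k$ stay near $E_k$. In a neighborhood of $E_k$,
$$M_{k+1}=\{(y,z,w):\ (y,0,0)\in M_k,\ (u(y),z)\in P\}. \tag{16}$$
On this neighborhood, the map $\Pi(y,z,w)=(u(y),z)$ does not increase the length of paths.

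Take $(y,z,0)$ near $y_k$ with $z<0$. The unique shortest path in $P$ from the origin to $(u(y),z)$ runs along the axis to $(s_0,0)$, follows the parabola, and leaves along a tangent. It is a graph $s\mapsto(s,\zeta(s))$ with $z\le\zeta\le0$, and its length is smooth in the endpoint. The lift
$$s\mapsto(\gamma_y(s),\zeta(s),0)$$
lies in $M_{k+1}$ by (16) and has the same length. It is therefore a shortest path.

Any shortest path to $(y,z,0)$ is mapped by $\Pi$ onto the planar one without loss of speed. So its $w$-component is constant, and its first component has length $u(y)$ and thus traces $\gamma_y$. The lift is therefore the only shortest path.

Let $y_{k+1}$ be one of these endpoints. Property 1 has just been shown, and property 2 follows from (16). Finally take $M=M_m$, and let $K$ be a small ball about $y_m$. ∎

*Proof of Theorem 3.* We begin with a reduction common to all three cases. Suppose that (13) holds for a Fermi box $U$ and a compact set $V$ with nonempty interior. Fix a smooth probability density $\rho'$ supported in $V$, and put
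$$\rho_n=(1-n^{-2})\rho'+n^{-2}/\mathrm{vol}(M).$$
Given a sample with $n\ge2$, let $\phi$ be a potential for it, and define
$$\psi(z)=\min_{y\in V}\big[d^2(z,y)-\phi(y)\big].$$
Each $x_i$ carries mass $1/n>n^{-2}$, so it sends some mass into $V$. Hence $\psi(x_i)=\phi^c(x_i)$.

Let $I$ be uniform on $\{1,\dots,n\}$, let $X=X^{x_I}$, and let $Y\sim\mu$ be optimally coupled to $X$. If $Y\in V$, then $d^2(X,Y)\ge\psi(X)+\phi(Y)$. In all cases $d^2(x_I,Y)\ge\psi(x_I)+\phi(Y)$, and so
$$d^2(X,Y)\ge\psi(X)+\phi(Y)-C|X-x_I|.$$
Since $\mathbb P(Y\notin V)\le n^{-2}$, the Cauchy–Schwarz inequality gives
$$F(\sigma)-F(0)\ge\frac1n\sum_i\mathbb E\big[\psi(X^{x_i})-\psi(x_i)\big]-\frac{C\sigma}n . \tag{17}$$

(a) Take $U$ and $V$ from Lemma 4 with $K=\{y_0\}$. Place the sample on a lattice of spacing $r\asymp n^{-1/(m-1)}$ in a fixed closed cube of $U\cap\partial M$. By (13), $\psi(z)\ge\psi(\bar z)+ch(z)^{3/2}$ on $U$. Lemma 5 applies exactly as for the boundary cube in Step 3 above. Together with (17), it gives (9).

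(b) Take $M$ and $K$ from Lemma 6, and put $x_0=\Gamma(\frac14)$ and $v_0=\dot\Gamma(\frac14)$. Uniqueness of the paths from $o$ shows that every point of $K$ is hidden. So (13) holds with $V=K$ and a small box $U$.

Let $\theta$ be the polar angle of the first two coordinates, and let $w$ denote the remaining coordinates. On $U$ put $\xi=\sqrt{\theta^2+|w|^2}$, and extend it smoothly to $M$. Then $\partial_N\xi=0$ on $U\cap\partial M$. A helix on the cylinder shows that $d(o,\bar z)\le\xi(z)<\frac12$ for $z\in U$. Thus, for $y\in K$,
$$d(\bar z,y)\ge d(o,y)-\xi(z)>0,$$
and the first inequality is an equality when $z$ lies on $\Gamma$. Define
$$g(s)=\min_{y\in K}\big[(d(o,y)-s)^2-\phi(y)\big].$$
Then $g$ is Lipschitz on bounded sets, uniformly in $\phi$, and $g(s)-s^2$ is concave. By (13), $\psi\ge g\circ\xi+ch^{3/2}$ on $U$, with equality on $\Gamma\cap U$.

Place the sample at $n$ points $\Gamma(s)$ of a fixed closed subarc of $\Gamma\cap U$, with $s\in r\mathbb Z$ and $r\asymp1/n$. Lemma 5 with $k=1$ and (17) give (9).

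(c) We use the construction of (a) on the inner circle. Let $\vartheta$ be the angular distance from $y_0$, so that $\vartheta\le d(\cdot,y_0)$ with equality on the inner circle. Choose a smooth function $f$ of the polar angle with $0\le f\le\vartheta^2$, and with $f=\vartheta^2$ where $\vartheta\le1$. It satisfies $\partial_Nf=0$ on the whole boundary, and $\Delta f\ge2/9$ where $\vartheta<1$. By (3) and (4), there are $\sigma_1,c>0$, independent of $L$, such that
$$\mathbb E\,d^2(X^x,y_0)\ge\mathbb Ef(X^x)\ge d^2(x,y_0)+c\sigma^2$$
for $\sigma\le\sigma_1$ and all $x$ on the inner circle with $\vartheta(x)\le\frac12$.

For $\sigma\ge\sigma_1$ the heat kernel is uniformly bounded, so $\mathbb E\,d^2(X^x,y_0)\ge c_1>0$. Choose $L$ and $U$ so small that $d^2(\cdot,y_0)\le\min(c_1/2,1/4)$ on $U$, and let $\sigma_0$ be the threshold from (a). Then for some $c_2>0$,
$$\int d^2(\cdot,y_0)\,d\mu_\sigma\ge\int d^2(\cdot,y_0)\,d\hat\mu_n+c_2\qquad(\sigma\ge\sigma_0).$$

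The constants in Lemma 5 and (17) do not change when $V$ shrinks, so neither do $\sigma_0$ and $c_2$. We may therefore assume that $V$ lies within distance $\varepsilon$ of $y_0$. Then, for all $\sigma\ge0$,
$$\Big|F(\sigma)-\int d^2(\cdot,y_0)\,d\mu_\sigma\Big|\le C(\varepsilon+n^{-2}).$$
For small fixed $\varepsilon$ and large $n$, this gives $F(\sigma)>F(0)$ whenever $\sigma\ge\sigma_0$. ∎

*Proof of Corollary 1.* (i) The convex case was shown in the proof of Theorem 2. Otherwise Theorem 3(a) gives samples and uniformly bounded densities with
$$\liminf_{\sigma\downarrow0}\frac{F(\sigma)-F(0)}\sigma\ge-Cn^{-1/(m-1)}.$$
For large $n$ this contradicts (1).

(ii) Inequality (12) uses no assumption on $\mu$. Approximating $\nu$ weakly by empirical measures gives the upper bound. For the lower bound, let $n\to\infty$ in (8), using the convergence $\hat\mu_n\to\nu$ from Step 3. ∎

## 5. Conclusion

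For bounded target densities on a compact smooth manifold with boundary, a sufficiently small amount of heat smoothing improves every sample. The guaranteed size of the improvement depends on the sign of the boundary curvature. Convex boundaries preserve the rate $n^{-2/m}$. For densities bounded above and below, any concavity reduces it to $n^{-3/m}$. Without the lower density bound it can fall to $n^{-3}$ and no further.

Except on the annulus, our lower bounds cover a fixed interval of bandwidths rather than all of them. We have not determined the sharp dependence on $\rho_{\min}$ or $W_0$, and we have not treated nonsmooth boundaries.

## A. Appendix

### A.1 Proof of Lemma 3

It suffices to treat $\varepsilon>0$. If $r\le2\varepsilon$, the volume is at most $C\min(\varepsilon^m,1)\le C\varepsilon$. So assume $2\varepsilon<r$, and assume $r\le2R$, since otherwise the shell is empty. Cover the shell by a bounded number of interior or Fermi coordinate boxes of side at most $c_2r$, with $c_2$ small.

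For $y$ in the shell, a shortest path from $y$ to $x$ has a gradient vector $p$ with $|p|\ge r$. Hence some signed coordinate vector $e$ satisfies $\langle p,e\rangle\ge c_1r$. Divide the part of the shell in each box into $2m$ Borel classes according to $e$.

Suppose that $y$ and $y'=y-se$, with $s>0$, lie in the same class of the same box. For small $c_2$, Lemma 1(a) gives
$$d^2(x,y')\le d^2(x,y)-c_1rs+C(rs^{3/2}+s^2)\le d^2(x,y)-\tfrac12c_1rs .$$
The two squared distances differ by at most $4r\varepsilon$, so $s\le C\varepsilon$. By Fubini's theorem, each class has volume at most $C\varepsilon r^{m-1}\le C\varepsilon$. ∎

### A.2 Proof of Lemma 5

Extend $g_0=g-A|\cdot|^2$ to a concave $C$-Lipschitz function on $\mathbb R^k$, and extend $g$ accordingly. Put $u_i=\xi(x_i)$ and $\zeta_i=\xi(X^{x_i})-u_i$. Note that $J\le Cr^{-k}$.

On $\partial M$ we have $|\partial_N\xi(w)|\le C|w-x_i|$, so (4) gives $|\mathbb E\zeta_i|\le C\sigma^2$. By (3), $\mathbb P(X^{x_i}\notin U)\le C\sigma^2$. By (5), $\mathbb E[h^{3/2}\mathbf 1_U(X^{x_i})]\ge c\sigma^{3/2}$.

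Let $q_i$ be a supergradient of $g_0$ at $u_i$, and put
$$D_i(w)=g_0(u_i)+\langle q_i,w\rangle-g_0(u_i+w).$$
This function is convex and nonnegative, and $g(u_i+w)-g(u_i)\ge\langle q_i+2Au_i,w\rangle-D_i(w)$. Therefore
$$\mathbb E\big[\psi(X^{x_i})-\psi(x_i)\big]\ge c\,b\,\sigma^{3/2}-C\sigma^2-\mathbb ED_i(\zeta_i). \tag{18}$$

The ball of radius $s$ lies in the convex hull of the points $\pm s'e_j$, where $s'=\sqrt k\,s$. Hence
$$\sup_{|w|\le s}D_i(w)\le\sum_{j=1}^k\big[2g_0(u_i)-g_0(u_i+s'e_j)-g_0(u_i-s'e_j)\big].$$
On a lattice line parallel to $e_j$, the second derivative of $-g_0$ is a nonnegative measure of total mass at most $C$. The $j$-th bracket is at most $s'$ times the mass of the interval of radius $s'$ about $u_i$. Each point of the line lies in at most $1+2s'/r$ of these intervals, and at most $Cr^{1-k}$ lines contain one of the $u_i$. It follows that
$$\sum_i\sup_{|w|\le s}D_i(w)\le Cr^{-k}(rs+s^2)\qquad(s>0).$$

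By (3), $\mathbb P(|\zeta_i|\ge l\sigma)\le Ce^{-l^2/C}$ uniformly in $i$. Splitting according to $l\sigma\le|\zeta_i|<(l+1)\sigma$ and summing over $l\ge0$ gives
$$\sum_i\mathbb ED_i(\zeta_i)\le Cr^{-k}(r\sigma+\sigma^2).$$
Summing (18) over $i$ completes the proof. ∎
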